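# Fine-Tuning Without Convexity: Analytic Networks Have Large Basins Around Most Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for fine-tuning a pre-trained neural network usually assume that the network is very wide, or that the loss has a benign basin around the true weights. We prove that such a basin exists. Take any model that is analytic in its $p$ weights, such as a GELU or tanh network of any width, and any input distribution. Perturb the true weights by Gaussian noise of scale $\rho$. With probability $1-\delta$, the excess risk obeys the gradient inequality of a convex function, down to accuracy $\varepsilon$, in a ball of radius $\Omega(\delta\rho/(p\log^3(p/\varepsilon\delta)))$. No condition on the rank or conditioning of the Jacobian is needed, and the radius is optimal up to the logarithmic factor. From a warm start at essentially this distance, Stochastic Gradient Descent reaches excess risk $\widetilde O(p/n)$ from $n$ samples in polynomial time. In a contextual bandit with $K$ actions, this gives explore-then-commit regret $\widetilde O((Kp)^{1/3}T^{2/3})$ with no assumption on the landscape. From a somewhat closer start, a multi-stage gradient method has regret $\mathrm{poly}(p,1/\delta)\cdot\widetilde O(\sqrt{KT})$ without a regression oracle.

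## 1 Introduction

Fine-tuning succeeds more often than the theory of non-convex optimization predicts. The common explanation is that pre-training places the weights in a basin where gradient methods work. Terekhov [1] turned this explanation into a regret bound. His algorithm, Explore Twice then Commit (E2TC), fine-tunes a reward model with Stochastic Gradient Descent (SGD). It has regret $\widetilde O((KT)^{4/5})$ if the risk is convex around the true weights $\omega^*$ and the initialization lies in the convex region.

This leaves open whether a basin exists and how large it is. As [1] points out, local convexity is impossible when the minimizers form a curved manifold, which already happens for the model $\omega_1\omega_2$. The suggested replacement is the Polyak–Łojasiewicz (PŁ) condition. However, its constant is limited by the smallest nonzero eigenvalue of the Hessian, which can be arbitrarily small. In the worst case, spurious local minima come arbitrarily close to $\omega^*$.

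We show that the worst case is rare. Let $\mathcal E$ be the excess risk. For every analytic model and input distribution, most $\omega^*$ are surrounded by a ball of inverse-polynomial radius in which

$$\mathcal E(\omega)\le\max\big\{\|\nabla\mathcal E(\omega)\|\,\|\omega-\omega^*\|,\ \varepsilon^2\|\omega-\omega^*\|^2\big\}.\tag{1.1}$$

The first term is the bound that convexity would give. The radius depends only polylogarithmically on $\varepsilon$.

The proof avoids eigenvalues. Let $F$ map weights to predictors, and consider the graph of $F/\tau$ for a scale $\tau$. The logarithm of its volume element is subharmonic and varies by only $O(p\log(2/\tau))$. This forces the tangent space to turn slowly near most points. A nearly flat surface can still wind back over itself, and we exclude this by an induction over $\tau$.

Section 2 describes the setting. Section 3 proves the basin theorem and shows that it is sharp. Section 4 treats SGD and explore-then-commit. Section 5 reaches $\sqrt T$ regret, a target posed in [1], and Section 6 concludes.

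### 1.1 Related Work

Neural bandit algorithms based on the tangent kernel, such as NN-UCB [2], need a width polynomial in $T$. GO-UCB [3] has $\sqrt T$ regret under local strong convexity and with a regression oracle. SquareCB [4] and FALCON [5] handle general models, again through oracles. Section 5 uses the action rule of FALCON and its analysis. It also perturbs past rewards, as in [6], though for a different purpose.

Explicit basins are known for special models. For one hidden layer and Gaussian inputs, Zhong et al. [7] prove local strong convexity. Zhou, Ge and Jin [8] prove an inequality like (1.1) for over-parameterized students of such networks with well-separated teacher neurons. Over-parameterization can destroy both local convexity and PŁ [9]. The PŁ analysis of wide networks [10] needs a lower bound on the spectrum of the tangent kernel. Expanding a network around its initial weights gives local kernel models [11], but these do not describe the landscape in the original weights. We know of no earlier inverse-polynomial basin for general architectures and input distributions.

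In inverse problems, gradient descent is usually analyzed by assuming the tangential cone condition [12]. Our theorem proves a relaxed form of it at typical points. Transtrum, Machta and Sethna [13] observed that ill-conditioned model manifolds tend to have small extrinsic curvature. Proposition 3.4 is a rigorous statement in that direction.

Our notion of typicality comes from smoothed analysis [14]. Kane [15] and Kelley and Meka [16] showed that the derivatives of a polynomial at a Gaussian point are controlled by its value. We prove a holomorphic version, borrowing Kane's use of rotations of a Gaussian pair. Building charts from the stability of Jacobian minors goes back to Nagel, Stein and Wainger [17].

## 2 Problem Formulation

In round $t\le T$ the learner sees a context $(X_{t,1},\dots,X_{t,K})$, where $K\le T$. It picks an action, whose features we call $X_t$, and observes

$$y_t=f_{\omega^*}(X_t)+\eta_t.$$

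Contexts are i.i.d. from an arbitrary unknown distribution. The noise is i.i.d., centered, independent of the contexts, and satisfies $|\eta_t|\le1$. The model is smooth in $\omega\in\mathbb R^p$. In [1] it is $f_\omega=\mathbf w^\top\varphi_\theta$ with $\omega=(\mathbf w,\theta)$.

The learner receives pre-trained weights $\omega_0$. The pair $(\omega_0,\omega^*)$ is independent of the contexts and the noise. For a policy $\pi$, let $\mathrm{Reg}(\pi)$ be its expected gap to the best action on a fresh context. The regret $\mathrm{Reg}_T$ is the sum of this quantity over the policies used in rounds $1,\dots,T$.

We write $c,C$ for positive absolute constants and $B(u,b)$ for a closed Euclidean ball in $\mathbb C^p$. Weights are real unless stated otherwise. Our holomorphic maps take values in the complexification of a real Hilbert space and are real at real points.

**Assumption 1 (Analyticity).** There is $\bar\omega\in\mathbb R^p$ such that, for every $x$, the map $\omega\mapsto f_\omega(x)$ extends holomorphically to $\|\omega-\bar\omega\|<2$, with modulus at most $1$.

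This assumption holds throughout. By Cauchy's estimates, $\|\nabla f_\omega(x)\|\le1$ and $\|\nabla^2f_\omega(x)\|\le2$ on $\mathbb B:=B(\bar\omega,1)$.

The numbers $1$ and $2$ only fix units. For example, GELU, tanh and SiLU vanish at $0$ and have bounded derivative on the strip $|\mathrm{Im}\,z|\le1$. Consider a depth-$D$ network whose inputs, biases and weight matrices have Euclidean or spectral norm at most $S\ge2$. By induction over the layers, a complex weight change of size $S^{-O(D)}$ keeps all pre-activations in the strip and the output below $S^{O(D)}$. So Assumption 1 holds after rescaling weights and rewards by factors that do not depend on the width.

Fix $\delta\in(0,1/2)$ and a logarithmic factor $\ell\ge\log(ep/\delta)$. A **typical point** is

$$\omega_c=\bar\omega+\rho\xi,\qquad \xi\sim\mathcal N(0,I_p),\qquad \rho\le c/\sqrt{p\ell},$$

with $\xi$ independent of the contexts and the noise.

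For a distribution $\mathcal D$ of inputs, define $F(\omega)=f_\omega\in L^2(\mathcal D)$ and $J(\omega)=DF(\omega)$. The map $F$ is holomorphic, and $\|J\|\le1$ on $\mathbb B$. The excess risk is $\mathcal E(\omega)=\|F(\omega)-F(\omega^*)\|^2$.

## 3 The basin around a typical point

### 3.1 Main result

**Theorem 3.1 (Chords are almost tangent).** Fix any $\mathcal D$ and $\varepsilon\in(0,1]$, and let $\ell\ge\log(ep/\varepsilon\delta)$. Let $\omega_c$ be a typical point and

$$R=\frac{c\,\delta\rho}{p\,\ell^3}.$$

With probability at least $1-\delta$, we have $\|\omega_c-\bar\omega\|\le1/4$ and the following holds. For every $r\le R$ and all real $\omega,\omega'\in B(\omega_c,r)$, there is $v\in\mathbb R^p$ with

$$\|v-(\omega-\omega')\|\le\frac rR\|\omega-\omega'\|,\tag{3.1}$$

$$\|J(\omega)v-(F(\omega)-F(\omega'))\|\le\frac rR\max\big\{\|F(\omega)-F(\omega')\|,\ \varepsilon\|\omega-\omega'\|\big\}.\tag{3.2}$$

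Taylor's theorem with $v=\omega-\omega'$ gives an error of order $\|\omega-\omega'\|^2$. Along a curved valley of the loss, this can be far larger than the change in the predictor. The theorem says that a small correction of the direction makes the error small relative to that change.

The conclusion holds for all pairs in the ball. It therefore suffices that either the true weights or the pre-trained weights are typical.

**Corollary 3.2 (No spurious stationary points).** On the same event, (1.1) holds for all real $\omega,\omega^*\in B(\omega_c,R/3)$. In particular, every stationary point of $\mathcal E$ in this ball has $\mathcal E\le\varepsilon^2$.

*Proof.* Suppose $\mathcal E(\omega)>\varepsilon^2\|\omega-\omega^*\|^2$, and take $v$ for the pair $\omega,\omega^*$. By (3.2),
$$\langle\nabla\mathcal E(\omega),v\rangle=2\langle F(\omega)-F(\omega^*),J(\omega)v\rangle\ge\tfrac43\mathcal E(\omega).$$
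By (3.1), $\|v\|\le\frac43\|\omega-\omega^*\|$. ∎

### 3.2 Tangent spaces turn slowly

We start with a one-dimensional estimate of Cartan type.

**Lemma 3.3 (Local maxima of a subharmonic function).** Let $\phi$ be smooth and subharmonic near the closed unit disc, with $0\le\phi\le N$ on the disc. For $0<s\le1/8$,

$$\int_{-1/4}^{1/4}\Big(\max_{|z-t|\le s}\phi(z)-\phi(t)\Big)dt\le CNs\log(1/s).$$

*Proof.* The Riesz representation gives

$$\phi(z)=H(z)-\int\log\frac{|1-\bar wz|}{|z-w|}\,d\mu(w),$$

where $H$ is harmonic, $0\le H\le N$, and $\mu\ge0$. Setting $z=0$ gives $\int\log(1/|w|)\,d\mu\le N$. Hence $\mu\{|w|\le1/2\}\le N/\log2$.

Both $H$ and the part of the integral over $|w|>1/2$ are nonnegative and harmonic on $|z|<1/2$, and both are at most $N$ at the origin. By Harnack's inequality, their gradients are at most $CN$ on $|z|\le3/8$. The same bound holds for $\int_{|w|\le1/2}\log|1-\bar wz|\,d\mu$ by differentiation. These three terms contribute at most $CNs$.

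The remaining term is $\int_{|w|\le1/2}\log|z-w|\,d\mu$. For $|z-t|\le s$,

$$\log|z-w|-\log|t-w|\le\log\big(1+s/|t-\mathrm{Re}\,w|\big).$$

The right side has integral at most $Cs\log(1/s)$ over $t$. Integrating over $\mu$ finishes the proof. ∎

**Proposition 3.4 (Stability of the tangent space).** Let $\ell\ge\log(ep/\delta)$ and let $u_0$ be real. Let $\Psi$ be holomorphic near $B(u_0,\Lambda)$, with $\frac12\|h\|\le\|D\Psi\,h\|\le e^\ell\|h\|$ on that ball for all $h\in\mathbb C^p$. Put

$$u=u_0+\rho\xi,\qquad \xi\sim\mathcal N(0,I_p),\qquad\rho\le\frac{c\Lambda}{\sqrt{p\ell}},\qquad R_0=\frac{c\,\delta\rho}{p\ell^2}.$$

With probability at least $1-\delta$, we have $B(u,R_0)\subset B(u_0,\Lambda)$, and the orthogonal projection $P$ onto the range of $D\Psi(u)$ satisfies

$$\|(I-P)D\Psi(u')h\|\le\frac{\|u'-u\|}{R_0}\|D\Psi(u')h\|\tag{3.3}$$

for all complex $u'\in B(u,R_0)$ and $h\in\mathbb C^p$.

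*Proof.* Encode the tangent space by the exterior product

$$\Omega(x)=2^p(\partial_1\Psi\wedge\dots\wedge\partial_p\Psi)(u_0+\rho x).$$

This is a holomorphic map into a Hilbert space. Its norm is $2^p$ times the product of the singular values of $D\Psi$. Thus $0\le\log\|\Omega\|\le N:=2p\ell$ on $\|x\|\le\Lambda/\rho$.

*Step 1: a random curve.* Let $g$ be an independent copy of $\xi$, and put $\gamma(z)=\xi\cos z+g\sin z$. The event

$$E=\{\|\xi\|^2+\|g\|^2\le(\Lambda/2\rho)^2\}$$

has probability at least $1-\delta/4$. For $|z|\le1$ we have $|\cos z|^2+|\sin z|^2\le\cosh2<4$. So on $E$, Lemma 3.3 applies to the subharmonic function $\phi=\log\|\Omega\circ\gamma\|$.

For real $t$, replacing $(\xi,g)$ by $(\gamma(t),\gamma'(t))$ preserves both the distribution and $E$, and shifts the curve by $t$. Averaging over $t$ gives

$$\mathbb E\Big[\mathbf 1_E\big(\max_{|z|\le s}\phi(z)-\phi(0)\big)\Big]\le CNs\log(1/s)\le\delta/4$$

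for $s=c\delta/(p\ell^2)$. By Markov's inequality, with probability at least $1-\delta/2$,

$$E\text{ holds and }\max_{|z|\le s}\|\Omega(\gamma(z))\|\le e\|\Omega(\xi)\|.\tag{3.4}$$

Hence, outside a set of $\xi$ of probability $\delta$, (3.4) holds with probability at least $1/2$ over $g$. Fix such a $\xi$. It satisfies $\|\xi\|\le\Lambda/2\rho$.

*Step 2: all directions.* Write $\Omega(\xi+h)=\sum_kA_k(h)$, with $A_k$ homogeneous of degree $k$. Let $a_k(g)$ be the $k$-th Taylor coefficient of $\Omega\circ\gamma$ at $0$. Since $\gamma(z)-\xi=g\sin z+\xi(\cos z-1)$, this is a polynomial in $g$ of degree at most $k$, and its degree-$k$ part is $A_k(g)$. Under (3.4), Cauchy's estimate gives $\|a_k(g)\|\le e\|\Omega(\xi)\|s^{-k}$.

Fix $k\ge1$ and a real unit vector $h$ with $A_k(h)\ne0$. Write $g=yh+g^\perp$. For some value of $g^\perp$, the set of $y$ satisfying (3.4) has Gaussian measure at least $1/2$, and therefore length at least $1$. The real polynomial

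$$y\mapsto\mathrm{Re}\langle a_k(yh+g^\perp),A_k(h)\rangle/\|A_k(h)\|^2$$

is monic of degree $k$. On this set its modulus is at most $e\|\Omega(\xi)\|s^{-k}/\|A_k(h)\|$. Pólya's inequality (Lemma A.2) yields

$$\|A_k(h)\|\le e\|\Omega(\xi)\|(4/s)^k.$$

For complex $h$, use the identity
$$A_k(h)=\frac{2^k}{2\pi}\int_0^{2\pi}A_k\big(\mathrm{Re}(e^{-it}h)\big)e^{ikt}dt.$$
It gives $\|A_k(h)\|\le e\|\Omega(\xi)\|(8\|h\|/s)^k$. Summing over $k\ge1$,

$$\|\Omega(\xi+h)-\Omega(\xi)\|\le\frac{50\|h\|}s\|\Omega(\xi)\|\qquad\text{for }\|h\|\le s/50.$$

*Step 3: angles.* Let $x$ be a unit vector in the range of $D\Psi(u+\rho h)$. Then $x\wedge\Omega(\xi+h)=0$. Exterior multiplication by a unit vector does not increase norms, so

$$\|(I-P)x\|=\frac{\|x\wedge\Omega(\xi)\|}{\|\Omega(\xi)\|}\le\frac{\|\Omega(\xi)-\Omega(\xi+h)\|}{\|\Omega(\xi)\|}.$$

This proves (3.3) with $R_0=\rho s/50$. ∎

### 3.3 From tangents to chords

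The next lemma is a standard quantitative inverse function theorem; compare [18].

**Lemma 3.5 (Flat maps are graphs).** Let $\Psi$ be holomorphic near $B(u,b)$, with $u$ real. Let $P$ be the orthogonal projection onto the complexification $\mathcal T$ of a real $p$-dimensional subspace. Suppose that on the ball

$$\|D\Psi h\|\ge\tfrac12\|h\|,\qquad\|(I-P)D\Psi h\|\le\tfrac12\|D\Psi h\|.$$

Then $\chi=P\Psi$ is locally injective. It has a holomorphic right inverse $\psi$, real at real points, from the open ball of radius $\sqrt3\,b/4$ around $\chi(u)$ in $\mathcal T$ into $B(u,b)$. Moreover $\psi(\chi(u))=u$ and $\|D(\Psi\circ\psi)\|\le2/\sqrt3$.

*Proof.* We have $\|D\chi\,h\|\ge\frac{\sqrt3}2\|D\Psi h\|\ge\frac{\sqrt3}4\|h\|$. For $y$ in the stated ball, solve
$$\dot x=D\chi(x)^{-1}(y-\chi(u)),\qquad x(0)=u.$$
The speed is less than $b$, so the solution stays in $B(u,b)$ up to time $1$. Put $\psi(y)=x(1)$. Then $\chi(\psi(y))=y$, and $\psi$ is holomorphic in the parameter $y$. The derivative bound follows from the first inequality of the proof. ∎

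*Proof of Theorem 3.1.* For each dyadic $\tau\in[\varepsilon,1]$, define
$$F_\tau(\omega)=(\omega,F(\omega)/\tau).$$
There are at most $2\ell$ such scales. Apply Proposition 3.4 to each $F_\tau$ on $\mathbb B$, with failure probability $\delta/4\ell$ and with $C\ell$ in place of $\ell$. Add a Gaussian tail bound for $\|\omega_c-\bar\omega\|\le1/4$. With probability at least $1-\delta$, (3.3) then holds around $\omega_c$ at all scales, with projections $P_\tau$ and radius $R_0=c\delta\rho/(p\ell^3)$.

Set $R=R_0/168$, $\alpha=r/8R$ and $d=\|\omega-\omega'\|$. We may assume $d>0$. Since $B(\omega',10d)\subset B(\omega_c,21r)$,

$$\|(I-P_\tau)DF_\tau h\|\le\alpha\|DF_\tau h\|\quad\text{on }B(\omega',10d).\tag{3.5}$$

Let $\tau_*$ be the smallest dyadic scale that is at least $\max\{\varepsilon,\|F(\omega)-F(\omega')\|/d\}$. For $\tau\ge\tau_*$, the chord $b_\tau=F_\tau(\omega)-F_\tau(\omega')$ has norm at most $\sqrt2\,d$.

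*Claim.* For every dyadic $\tau\in[\tau_*,1]$, some real path from $\omega'$ to $\omega$ has an image under $F_\tau$ of length at most $2d$.

Such a path lies in $B(\omega',2d)$, since the first block of $F_\tau$ is the identity. For $\tau=1$ the straight segment works, because $\|J\|\le1$.

Suppose $\gamma$ works for $2\tau$. Its image under $F_\tau$ has length at most $4d$. Apply Lemma 3.5 to $F_\tau$ and $P_\tau$ on $B(\omega',10d)$. The inverse $\psi$ is defined on a ball of radius greater than $4d$, which therefore contains $\chi\circ\gamma$.

The paths $\gamma$ and $\psi\circ\chi\circ\gamma$ have the same start and the same image under $\chi$. The set of times at which they agree is closed, and it is open because $\chi$ is locally injective. So they coincide, and $\psi(\chi(\omega))=\omega$.

Now apply $\psi$ to the straight segment from $\chi(\omega')$ to $\chi(\omega)$. The resulting path joins $\omega'$ to $\omega$. Its image under $F_\tau$ has length at most $\frac2{\sqrt3}\|b_\tau\|\le2d$. This proves the claim.

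Take $\tau=\tau_*$. Integrating (3.5) along the path gives $\|(I-P_\tau)b_\tau\|\le2\alpha d$. Define $v$ by $P_\tau DF_\tau(\omega)v=P_\tau b_\tau$. Then $\|DF_\tau(\omega)v\|\le\frac2{\sqrt3}\|b_\tau\|\le2d$, and so

$$\|DF_\tau(\omega)v-b_\tau\|=\|(I-P_\tau)(DF_\tau(\omega)v-b_\tau)\|\le4\alpha d.$$

The first block of this inequality gives (3.1). The second gives (3.2), since $\tau_*d\le2\max\{\varepsilon d,\|F(\omega)-F(\omega')\|\}$. ∎

### 3.4 Sharpness of the radius

**Proposition 3.6 (A single neuron attains the bound).** Let $\delta\le1/8$, $\rho\le1$ and $a=\delta\rho/p$. There are a model satisfying Assumption 1 and a distribution $\mathcal D$ with the following property. For $\omega^*=\bar\omega+\rho\xi$, with probability greater than $\delta$, the excess risk has a local minimum within distance $24a$ of $\omega^*$ whose value is at least $64a^4/(81p)$.

This point violates (1.1) whenever $\varepsilon<a/(27\sqrt p)$. So the radius in Theorem 3.1 is optimal up to a factor $O(\ell^3)$.

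*Proof.* Take $\bar\omega=0$ and $f_\omega(x,b)=(\omega^\top x+b)^2/9$. Let $(x,b)$ be uniform on $\{e_1,\dots,e_p\}\times\{\pm a\}$. Then

$$\mathcal E(\omega)=\frac1{81p}\sum_i(\omega_i-\omega_i^*)^2\big((\omega_i+\omega_i^*)^2+4a^2\big).$$

Each coordinate satisfies $4a\le|\omega_i^*|\le8a$ with probability at least $1.9\delta/p$. So some coordinate does with probability greater than $\delta$.

The corresponding summand is smaller at $-\omega_i^*$ than at $0$ and at $-2\omega_i^*$. It therefore has a local minimum between the latter two points, where its value is at least $4a^2(\omega_i^*)^2\ge64a^4$. Keep the other coordinates at their true values. ∎

The logarithm and the smoothness assumption cannot simply be dropped. Let $p=1$, $\bar\omega=0$ and $s\le0.1$. Take three equally likely inputs, with outputs $h\cos(\omega/s)$, $h\sin(\omega/s)$ and $h\omega$. Writing $\Delta=\omega-\omega^*$,
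$$\mathcal E=\tfrac{h^2}3\big(2-2\cos(\Delta/s)+\Delta^2\big).$$
For every $\omega^*$ there is a local minimum with $\Delta\in(\pi s,3\pi s)$, and it violates (1.1) for $\varepsilon=h/2$.

With $h=e^{-2/s}/2$, Assumption 1 holds, so the radius must be $O(1/\log(1/\varepsilon))$. With $h=s^k$, the first $k$ derivatives stay bounded, and the radius is only $O(\varepsilon^{1/k})$.

## 4 Stochastic gradient descent in the basin

From now on, $\ell=\log(epT/\delta\rho)$.

### 4.1 Excess risk

Let $(X_t,y_t)_{t\le n}$ be i.i.d. samples with inputs from $\mathcal D$, where $n\le T$. Let $\widehat{\mathfrak R}(\omega)=\frac1n\sum_t(f_\omega(X_t)-y_t)^2$. Set

$$r=\frac{c\,\delta\rho}{p\,\ell^{7/2}},\qquad\zeta=\frac{c\,r^2}{n^5\ell},\qquad N=\lceil4r^2n/\zeta\rceil.\tag{4.1}$$

We run $N$ steps of SGD on $\widehat{\mathfrak R}$ from $\omega_0$, with learning rate $\zeta$ and one uniformly drawn sample per step. Iterates are projected onto the ball of radius $1/4$ around $\omega_0$. The output $\hat\omega$ is the iterate with the least empirical risk.

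**Theorem 4.1 (Fine-tuning at the parametric rate).** Suppose that $\omega^*$ or $\omega_0$ is a typical point, and that $\|\omega_0-\omega^*\|\le r$. With probability at least $1-C\delta$,
$$\mathcal E(\hat\omega)\le Cp\ell/n.$$

In the convex analysis of [1], the squared distance to $\omega^*$ keeps SGD inside the basin. Here that distance can increase. We compensate by adding a small multiple of the logarithm of the loss.

*Proof.* Condition on the inputs. Apply Theorem 3.1 to their empirical distribution, with $\varepsilon=1/n$. Until the last step, norms of predictors are empirical. Write $\Delta=\omega-\omega^*$ and $\mathbf e=F(\omega)-F(\omega^*)$.

Let $\nu^2=Cp\ell/n\ge1/n$. We may assume $\nu\le1$, since $\mathcal E\le4$. Lemma A.1(a) gives, for all real $\omega\in\mathbb B$ and $\|v\|\le1$,

$$|\langle\eta,\mathbf e\rangle|\le\tfrac1{16}(\|\mathbf e\|^2+\nu^2),\qquad|\langle\eta,J(\omega)v\rangle|\le\tfrac1{16}(\|J(\omega)v\|^2+\nu^2).$$

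Consequently the shifted loss
$$G(\omega):=\widehat{\mathfrak R}(\omega)-\widehat{\mathfrak R}(\omega^*)+\nu^2=\|\mathbf e\|^2-2\langle\eta,\mathbf e\rangle+\nu^2$$
lies between $\frac78$ and $\frac98$ times $\|\mathbf e\|^2+\nu^2$.

Suppose $\|\Delta\|\le3r$ and $G\ge3\nu^2$. Then $\|\mathbf e\|\ge\nu\ge\varepsilon\|\Delta\|$, and both $\omega$ and $\omega^*$ are within $4r$ of the typical point. Theorem 3.1 provides $v$ with
$$\|Jv-\mathbf e\|\le\|\mathbf e\|/8,\qquad \|v-\Delta\|\le\kappa:=12r^2/R.$$
It follows that $\langle\nabla G,v\rangle=2\langle\mathbf e-\eta,Jv\rangle\ge1.4\|\mathbf e\|^2\ge G/2$. Hence
$$\langle\nabla G,\Delta\rangle\ge G/2-\kappa\|\nabla G\|.$$

Define

$$V(\omega)=\|\Delta\|^2+2\kappa^2\log(2G/\nu^2)\ \ge\ \|\Delta\|^2.$$

Under the same two conditions,

$$\langle\nabla V,\nabla G\rangle\ge G-2\kappa\|\nabla G\|+2\kappa^2\frac{\|\nabla G\|^2}G\ge\frac G2\ge\frac3{2n}.$$

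Also $V(\omega_0)\le r^2+C\kappa^2\ell\le2r^2$, because $r\le cR/\sqrt\ell$.

Let $k_*$ be the first step at which $G<3\nu^2$ or $\|\Delta\|>3r$, capped at $N$. The projection is inactive up to this step. Stochastic gradients have norm at most $6$, and the first two derivatives of $V$ are bounded by $Cn^2$. So for $k<k_*$,

$$V(\omega_{k+1})\le V(\omega_k)-\zeta/n+\zeta m_k,$$

where the $m_k$ are martingale differences bounded by $Cn^2$.

By the Hoeffding–Azuma inequality for the stopped sum, with probability at least $1-\delta$,
$$\zeta\sum_{k<k_*}m_k\le Cn^2\zeta\sqrt{N\ell}\le r^2.$$
Therefore $\|\omega_{k_*}-\omega^*\|^2\le3r^2-\zeta k_*/n$. This excludes both $k_*=N$ and an exit from the ball, so $G(\omega_{k_*})<3\nu^2$.

The output then satisfies $G(\hat\omega)<3\nu^2$, and hence $\|\mathbf e\|^2\le3\nu^2$. Lemma A.1(b) transfers this bound to $\mathcal D$. ∎

### 4.2 Regret of explore-then-commit

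**Corollary 4.2 (Regret without a landscape assumption).** Under the hypotheses of Theorem 4.1, explore uniformly for $n=\min\{T,\lceil(Kp\ell)^{1/3}T^{2/3}\rceil\}$ rounds. Then run SGD and act greedily. With probability at least $1-C\delta$,
$$\mathrm{Reg}_T\le C(Kp\ell)^{1/3}T^{2/3}.$$

*Proof.* When the greedy and optimal actions differ, the gap is at most the sum of the prediction errors at these two actions. This sum is at most $\sqrt2$ times the Euclidean norm of all $K$ errors. So the greedy policy has regret at most $\sqrt{2K\mathcal E(\hat\omega)}$ per round, where $\mathcal D$ is the exploration distribution. Exploration costs at most $2n$. ∎

In [1] only $\theta_0$ is supplied, and the last layer $\mathbf w\in\mathbb R^d$ is estimated first. This is covered when $\omega^*$ is typical and $\mathbb E[\varphi_{\theta_0}\varphi_{\theta_0}^\top]\succeq\mu I_d$.

Indeed, suppose $\|\theta_0-\theta^*\|\le r\sqrt\mu/4$. Run least squares on $T_1=\lceil16d/(\delta\mu r^2)\rceil$ separate uniform rounds. The features have norm at most $1$, and the linear model with weights $\mathbf w^*$ has pointwise error at most $\|\theta_0-\theta^*\|$. Lemma A.3 and Markov's inequality give, with probability at least $1-2\delta$,

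$$\|\mathbf w_0-\mathbf w^*\|\le\sqrt{2/\mu}\Big(\|\theta_0-\theta^*\|+\sqrt{d/(\delta T_1)}\Big).$$

Thus $\omega_0=(\mathbf w_0,\theta_0)$ is within $r$ of $\omega^*$, at an extra regret of at most $2T_1$. The Hessian in all the weights may still be singular.

## 5 Square-root regret

### 5.1 Algorithm

Theorem 3.1 needs an input distribution that is independent of the typical point. An adaptive policy breaks this independence. Our algorithm therefore adds noise to the pre-trained weights and to the rewards, and lowers the noise from stage to stage. Given everything that influenced the current policy, $\omega^*$ remains random at the scale needed in the next stage.

Let $M=C_3p^4\ell^5/\delta$, and choose an integer $m\ge1$ with $M^m\le T$. For $0\le j\le m$, put

$$\rho_j=\rho M^{-j},\quad\sigma_j=M^{m-j},\quad g_j=\sigma_j^2(K/T)^{1/2-2^{-j-1}},\quad n_j=\lceil C_2Kp\ell\sigma_j^2/g_j^2\rceil.$$

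Here $C_2,C_3$ are large absolute constants. With $T_0=0$ and $T_j=n_1+\dots+n_j$, define

$$\Phi_j(\omega)=\Big(\frac\omega{\rho_j},\Big(\frac{f_\omega(X_t)}{\sigma_j}\Big)_{t\le T_j}\Big),\qquad Y_j=\Big(\frac{\omega_0}{\rho_j},\Big(\frac{y_t}{\sigma_j}\Big)_{t\le T_j}\Big)+Z_j,$$

where each $Z_j$ is a fresh standard Gaussian vector.

Let $\Phi_j^\beta$ and $Y_j^\beta$ be these vectors with the coordinates $T_{j-1}<t\le T_j$ multiplied by $\beta$. The other coordinates of $\Phi_j^\beta$ form $M\Phi_{j-1}$. The weight $\beta$ ranges over $0,2^{-k},2^{-k+1},\dots,1$, where $k=\lceil\log_2T\rceil$.

**Algorithm 1.** Set $\hat\omega_0=\rho Y_0$ and let $\pi_1$ be uniform. For $j=1,\dots,m$:

1. Play $\pi_j$ for $n_j$ rounds.
2. Start at $\hat\omega_{j-1}$. For each $\beta$ in increasing order, continue with gradient descent on $\|\Phi_j^\beta(\omega)-Y_j^\beta\|^2$ until the gradient has norm at most $1$. Use step size $e^{-C\ell}$ and at most $e^{C'\ell}$ steps. Call the final point $\hat\omega_j$.
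3. Let $\hat\Delta_j(a)$ be the gap of action $a$ predicted by $f_{\hat\omega_j}$. Let $\pi_{j+1}$ choose each non-greedy action with probability $1/(K+K\hat\Delta_j(a)/g_j)$, and the greedy action otherwise.

Then play $\pi_{m+1}$. Stop whenever round $T$ is reached.

**Theorem 5.1 (Regret of Algorithm 1).** Let $\omega^*$ be a typical point, and suppose $\|\omega_0-\omega^*\|\le\delta\rho M^{-m}$. Algorithm 1 uses $\mathrm{poly}(p,T,1/\delta,1/\rho)$ arithmetic operations and evaluations of $f$ and $\nabla f$. With probability at least $1-C\delta$,

$$\mathrm{Reg}_T\le C\big(mp\ell M^2+T^{2^{-m-1}}\big)\sqrt{KT}.$$

For constant $m$, the required radius is inverse polynomial. For $\sqrt T$ regret, take the least $m\ge1$ with $T\le M^{2^m}$. This choice is admissible unless $T<M$, in which case the regret is trivially at most $2M$. It has $m=O(\log\log T)$ and gives regret $\widetilde O(p^9\delta^{-2}\sqrt{KT})$.

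### 5.2 Analysis

Let $\Phi$ be one of the maps above. The singular values of $D\Phi$ on $\mathbb B$ lie in $[1,e^{C\ell}]$. Let $d_\Phi(\omega,\omega')$ be the infimum of the length of $\Phi\circ\gamma$ over real paths $\gamma$ in $\mathbb B$ from $\omega$ to $\omega'$.

Call a real point $\omega$ **$(\Phi,\Lambda)$-regular** if there is a holomorphic chart $\psi:\{u\in\mathbb C^p:\|u\|<\Lambda\}\to\mathbb B$, real at real points, such that

- $\psi(0)=\omega$;
- $E:=D(\Phi\circ\psi)(0)$ is an isometry;
- $\|D(\Phi\circ\psi)\|\le2$ everywhere.

By Montel's theorem, the regular points form a closed set. A $(\Phi,\Lambda)$-regular point is also $(M\Phi,M\Lambda)$-regular. The Schwarz lemma gives

$$\|D(\Phi\circ\psi)(u)-E\|\le3\|u\|/\Lambda.\tag{5.1}$$

In particular, $\psi$ is injective with invertible derivative on $\|u\|\le\Lambda/6$.

**Lemma 5.2 (Descent in a chart).** Let $Y=\Phi(\omega^*)+z$. Suppose $z$ satisfies the conclusion of Lemma A.1(a) with $\lambda=1/16$, both for $U=\Phi(\omega)-\Phi(\omega^*)$ and for $U=D\Phi(\omega)v$. For a large absolute constant $C_1$, put
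$$\Lambda=400C_1\sqrt{p\ell}.$$
Suppose $\omega^*$ is $(\Phi,\Lambda')$-regular for some $\Lambda'\ge\Lambda$. If the descent on $\|\Phi-Y\|^2$ starts within $d_\Phi$-distance $\Lambda'/200$ of $\omega^*$, it stops within $d_\Phi$-distance $\Lambda/400$.

*Proof.* For real $\|u\|\le\Lambda'/30$, let $\mathbf e=\Phi(\psi(u))-\Phi(\omega^*)$ and $v=D\psi(u)u$. By (5.1), both $\mathbf e$ and $D\Phi\,v$ are within $0.1\|u\|$ of $Eu$. Thus $\|v\|\le\|D\Phi\,v\|\le1.1\|u\|$. Cauchy's estimate for $\psi$ also gives $\|v\|\le1$.

Up to a constant, the objective is $Q=\|\mathbf e\|^2-2\langle z,\mathbf e\rangle$. The noise bounds give

$$0.7\|u\|^2-Cp\ell\le Q\le1.4\|u\|^2+Cp\ell,\qquad\langle\nabla Q,v\rangle\ge\|u\|^2-Cp\ell.$$

The starting point has $\|u\|\le\Lambda'/180$. So its value of $Q$ is below every value on the sphere $\|u\|=\Lambda'/30$.

On the real points of $\mathbb B$, the function $Q$ and its Hessian are bounded by $e^{C\ell}$. With our step size, $Q$ never exceeds its starting value along a step, so the iterates cannot cross the image of that sphere. The usual descent inequality gives $\|\nabla Q\|\le1$ within $e^{C'\ell}$ steps. At that point $\|u\|^2\le1.1\|u\|+Cp\ell$, which proves the lemma for large $C_1$. ∎

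**Lemma 5.3 (Regularity survives a stage).** Fix $\Phi=\Phi_{j-1}$, $\Phi'=\Phi_j^\beta$ and a positive probability density $q$. Let $\mathcal G$ be the set of $(\Phi,\Lambda)$-regular points $\omega$ such that

$$|\log q(\omega')-\log q(\omega)|\le C\quad\text{for real }\omega'\in\mathbb B\text{ with }\|\Phi(\omega')-\Phi(\omega)\|\le(p\ell)^{-1/2}.\tag{5.2}$$

Let $\mathcal N$ be the set of points of $\mathcal G$ that are not $(\Phi',\Lambda)$-regular. Then $q(\mathcal N)\le C'\delta/\ell^2$.

*Proof.* Put $b=(p\ell)^{-1/2}/10$. Fix $\omega\in\mathcal G$ and its chart $\psi$.

*The density in the chart.* By (5.1), the singular values of $D\psi$ on $\|u\|\le\Lambda/6$ lie in $[e^{-C\ell},2]$. So $\log|\det D\psi|$ is harmonic on complex lines and bounded by $Cp\ell$ in absolute value. Its oscillation on $\|u\|\le5b$ is therefore at most $Cp\ell b/\Lambda\le C$. Together with (5.2), this shows that the pull-back of $q$ is uniform on the real ball $\|u\|\le5b$, up to an absolute factor.

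*The volume of $\mathcal N$ in the chart.* On $\|u\|\le\Lambda/6$, the derivative of $\Psi=M^{-1}\Phi'\circ\psi$ has singular values in $[1/2,e^{C\ell}]$. Apply Proposition 3.4 on $B(u_0,\Lambda/12)$, for any real $u_0$ with $\|u_0\|\le\Lambda/12$. Use scale $\rho'=b/(2p^{3/2})$, failure probability $\delta/\ell^2$, and $C\ell$ in place of $\ell$. The resulting radius is $R_0\ge c\delta/(p^3\ell^{9/2})$.

On the good event, apply Lemma 3.5 on $B(u,R_0/2)$, where $u=u_0+\rho'\xi$. Composing its inverse with $\psi$ shows that $\psi(u)$ is $(\Phi'/M,R_0/5)$-regular. Since $MR_0/5\ge\Lambda$, we get $\psi(u)\notin\mathcal N$.

Now let $B'$ be a real ball inside $\|u\|\le5b$ with radius in $[b,2b]$. Draw $u_0$ uniformly from the concentric ball that is larger by a factor $1+1/p$. We have $\rho'\|\xi\|\le b/p$ with probability at least $3/4$. So the density of $u$ on $B'$ is at least $3/(4e\,\mathrm{vol}\,B')$. Hence $\psi^{-1}(\mathcal N)$ fills at most a fraction $4\delta/\ell^2$ of $B'$.

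*Averaging over charts.* Let $N(x)$ be the $d_\Phi$-ball of radius $b$ around a real point $x\in\mathbb B$. If $N(x)$ meets $\mathcal N$, use the chart of a point in the intersection.

By (5.1), this chart distorts lengths by at most $1\pm1/(10p)$ on $\|u\|\le5b$. For each $y\in N(x)$, the set $N(y)$ therefore lies, in the chart, between concentric Euclidean balls of radii $b(1\pm1/(5p))$. These balls have volumes within an absolute factor of each other. The two previous steps give

$$\int_{\mathcal N\cap N(x)}\frac{q(dy)}{q(N(y))}\le C'\delta/\ell^2.$$

Integrate over $q(dx)$. Since $y\in N(x)$ if and only if $x\in N(y)$, the left side becomes $q(\mathcal N)$. ∎

*Proof of Theorem 5.1.* The running time is clear from the description. We have $m\le\ell$, and there are $O(\ell)$ values of $\beta$. So all uses of Lemma A.1 below fail with total probability at most $C\delta$. We also assume $\|\xi\|,\|Z_0\|\le C\sqrt{p\ell}$, which fails with probability at most $\delta$.

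*Step 1: removing $\omega_0$.* Replace $\omega_0$ by $\omega^*$ in every $Y_j$. This shifts $(Z_0,\dots,Z_m)$ by a vector of norm at most $2\delta$. It therefore changes the law of the run by at most $\delta$ in total variation. We analyze the modified run.

*Step 2: $\omega^*$ stays regular.* The chart $u\mapsto\omega^*+\rho u$ shows that $\omega^*$ is $(\Phi_0,\Lambda)$-regular, since $\rho\le c/\sqrt{p\ell}$.

For stage $j$, condition on $Y_0,\dots,Y_{j-1}$ and on the contexts, actions and noise variables $\eta_t$ up to time $T_j$. This fixes $\Phi_{j-1}$ and every $\Phi_j^\beta$. The actions depend on $\omega^*$ only through the $Y_i$. So the conditional density $q$ of $\omega^*$ is proportional to the prior times the Gaussian likelihoods of the $Y_i$.

Explicitly, let $U(\omega)$ stack $(\omega-\omega^*)/\rho$ and the vectors $\Phi_i(\omega)-\Phi_i(\omega^*)$ for $i<j$. Then

$$\log\frac{q(\omega)}{q(\omega^*)}=\big\langle(-\xi,Z_0,\dots,Z_{j-1}),U(\omega)\big\rangle-\tfrac12\|U(\omega)\|^2.$$

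Since $M\Phi_{i-1}$ is a block of $\Phi_i$, we have $\|U(\omega)\|\le2\|\Phi_{j-1}(\omega)-\Phi_{j-1}(\omega^*)\|$. Bound the term with $\xi$ by Cauchy–Schwarz. Bound the terms with the $Z_i$ by Lemma A.1(a) with $\lambda=p\ell$, noting that $\Phi_i$ is determined before $Z_i$ is drawn. This proves (5.2) at $\omega=\omega^*$.

By Lemma 5.3, the probability that $\omega^*\in\mathcal G$ but $\omega^*$ is not $(\Phi_j^\beta,\Lambda)$-regular is at most $C\delta/\ell^2$. Induction and a union bound show that, with probability at least $1-C\delta$, $\omega^*$ is $(\Phi_j^\beta,\Lambda)$-regular for all $j$ and $\beta$.

*Step 3: estimation error.* We show by induction that $d_{\Phi_j}(\hat\omega_j,\omega^*)\le\Lambda/400$. For $j=0$ this distance is $\|Z_0\|$.

The noise $Y_j^\beta-\Phi_j^\beta(\omega^*)$ meets the hypothesis of Lemma A.1(a), because each $X_t$ is chosen before $\eta_t$ is drawn. For $\beta=0$, apply Lemma 5.2 with $\Lambda'=M\Lambda$. Each later increase of $\beta$ at most doubles distances. For the first increase, this holds because $2^{-k}\le1/T$ and the new block has derivative at most $\sqrt T$. So Lemma 5.2 applies at every later $\beta$ with $\Lambda'=\Lambda$, which completes the induction.

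The sum of squared prediction errors of $\hat\omega_j$ over stage $j$ is thus at most $C_1^2p\ell\sigma_j^2$. By Lemma A.1(b) and the choice of $n_j$,

$$\mathbb E_{\pi_j}\big[(f_{\hat\omega_j}(X)-f_{\omega^*}(X))^2\big]\le g_j^2/(64K).\tag{5.3}$$

*Step 4: regret.* This step follows [5]. For a deterministic policy $\pi$, let $W_j(\pi)$ be the mean, over contexts, of the inverse probability that $\pi_j$ gives to the action of $\pi$. We show by induction that
$$W_j(\pi)\le2K(1+\mathrm{Reg}(\pi)/g_j).$$
This is clear for $j=1$.

By Cauchy–Schwarz and (5.3), the model $f_{\hat\omega_j}$ estimates the value of $\pi$ within $(g_j+\mathrm{Reg}(\pi))/4$. Let $\widehat{\mathrm{Reg}}_j$ be the regret predicted by this model. Applying the estimate to $\pi$, to the greedy policy and to the optimal policy gives

$$\tfrac34\mathrm{Reg}(\pi)-\tfrac12g_j\le\widehat{\mathrm{Reg}}_j(\pi)\le\tfrac54\mathrm{Reg}(\pi)+\tfrac12g_j.$$

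The upper bound continues the induction, since $W_{j+1}(\pi)\le K(1+\widehat{\mathrm{Reg}}_j(\pi)/g_j)$ and $g_{j+1}\le g_j$.

The policy $\pi_{j+1}$ is a mixture of deterministic policies, and its predicted regret is at most $g_j$. The lower bound therefore gives $\mathrm{Reg}(\pi_{j+1})\le2g_j$. This also holds for $j=0$, because $g_0\ge1$.

Stage $j\le m$ thus costs at most
$$2+2C_2Kp\ell\,\sigma_j^2g_{j-1}/g_j^2=2+2C_2p\ell M^2\sqrt{KT}.$$
The remaining rounds cost at most $2Tg_m\le2T^{2^{-m-1}}\sqrt{KT}$. Summing proves the theorem. ∎

## 6 Conclusion

Every analytic model has a benign basin around most weights, for every input distribution. The best general radius is $\widetilde\Theta(\delta\rho/p)$. The basin need not be convex, but it is enough for SGD to learn at the parametric rate. With a closer start, gradient descent also attains $\sqrt T$ regret.

These results have limits. Our bounds depend on the total number of weights, whereas those of [1] do not, and they depend polynomially on $1/\delta$. Proposition 3.6 shows that both dependences are necessary for the radius. A last layer with no warm start is covered only under the covariance condition of Section 4.2. We do not treat ReLU networks or adversarial contexts. We also do not know whether gradient methods can reach $\sqrt T$ regret from a radius that is inverse polynomial in $p$ and $\log T$.

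## Appendix

### A.1 Concentration

Call a quantity *moderate* if it is at most $e^{C\ell}$ for an absolute constant $C$.

**Lemma A.1 (Uniform bounds).** Let $n$ be moderate. Each statement below holds with probability at least $1-\delta/\ell^2$.

(a) Let $\mathcal S$ be a product of at most two unit balls of $\mathbb R^p$. Let $z\in\mathbb R^n$ have adapted coordinates with $\mathbb E[e^{az_t}\mid\mathcal F_{t-1}]\le e^{a^2}$ for all real $a$. Let $U:\mathcal S\to\mathbb R^n$ have predictable coordinates, with moderate supremum and Lipschitz constant. Fix $\lambda>0$ with $\lambda$ and $1/\lambda$ moderate. Then $\|z\|$ is moderate, and for all $s\in\mathcal S$,
$$|\langle z,U(s)\rangle|\le\lambda\|U(s)\|^2+Cp\ell/\lambda.$$

(b) Let $X_1,\dots,X_n$ be i.i.d. and fix a real $\omega^*\in\mathbb B$. For all real $\omega\in\mathbb B$, the function $W=(f_\omega-f_{\omega^*})^2$ satisfies
$$\mathbb EW\le\frac2n\sum_tW(X_t)+\frac{Cp\ell}n.$$

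*Proof.* For a fixed parameter, the variables

$$\exp\big(\pm\lambda\langle z,U\rangle-\lambda^2\|U\|^2\big)\qquad\text{and}\qquad\exp\Big(\tfrac n8\mathbb EW-\tfrac14\sum_tW(X_t)\Big)$$

have mean at most $1$. The second claim uses $e^{-x}\le1-x/2$ on $[0,1]$.

Apply Markov's inequality and a union bound over an $e^{-C'\ell}$-net, which has $e^{O(p\ell)}$ points. Markov's inequality also shows that $\|z\|$ is moderate. For large $C'$, the Lipschitz bounds extend the inequalities from the net to all parameters. ∎

### A.2 External results

**Lemma A.2 (Pólya [19]).** If $q$ is a real monic polynomial of degree $k\ge1$, then $\{y\in\mathbb R:|q(y)|\le b\}$ has length at most $4b^{1/k}$.

**Lemma A.3 (Matrix Chernoff bound [20]).** Let $\varphi_1,\dots,\varphi_n\in\mathbb R^d$ be i.i.d., with $\|\varphi_t\|\le1$ and $\mathbb E[\varphi_t\varphi_t^\top]\succeq\mu I$. Then $\frac1n\sum_t\varphi_t\varphi_t^\top\succeq\mu I/2$ with probability at least $1-de^{-n\mu/8}$.

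## Bibliography

1. M. Terekhov. *Contextual Bandit Optimization with Pre-Trained Neural Networks.* Master thesis, ETH Zürich. arXiv:2501.06258.
2. P. Kassraie, A. Krause. Neural contextual bandits without regret. AISTATS, 2022.
3. C. Liu, Y.-X. Wang. Global optimization with parametric function approximation. ICML, 2023.
4. D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
5. D. Simchi-Levi, Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*, 2022.
6. B. Kveton et al. Randomized exploration in generalized linear bandits. AISTATS, 2020.
7. K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.
8. M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.
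9. I. Safran, G. Yehudai, O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. COLT, 2021.
10. C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.*, 2022.
11. A. Shilton, S. Gupta, S. Rana, S. Venkatesh. Novel kernel models and exact representor theory for neural networks beyond the over-parameterized regime. arXiv:2405.15254.
12. M. Hanke, A. Neubauer, O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 1995.
13. M. Transtrum, B. Machta, J. Sethna. Geometry of nonlinear least squares with applications to sloppy models and optimization. *Phys. Rev. E*, 2011.
14. D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.
15. D. Kane. The correct exponent for the Gotsman–Linial conjecture. CCC, 2013.
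16. Z. Kelley, R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. arXiv:2103.14134.
17. A. Nagel, E. Stein, S. Wainger. Balls and metrics defined by vector fields I. *Acta Math.*, 1985.
18. F. John. On quasi-isometric mappings, I. *Comm. Pure Appl. Math.*, 1968.
19. G. Pólya. Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete. *Sitzungsber. Preuss. Akad. Wiss.*, 1928.
20. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
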